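# The Price of Avoiding the Drowning Effect When Merging Possibilistic Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Du, Liu and Bell proposed a lexicographic operator that merges possibilistic knowledge bases into a classical one. It is meant to be compatible with propositional merging and to escape the drowning effect. We ask how far these aims can be met when the merged base must be written down, up to logical equivalence and without new variables. Their operator has results of polynomial size, but it can drown a formula that shares no variable with the rest of the input. We repair this in polynomial size. We then require that no conclusion be lost when a source also asserts an unrelated literal that the integrity constraint refutes. Every operator that meets this requirement, and satisfies the IC postulates on unweighted bases, can simulate any unambiguous circuit by merging two bases. A matching construction shows that such an operator with polynomial-size results exists if and only if unambiguous circuits have equivalent formulas of polynomial size. That would give polynomial-size circuits for integer factorization. With no complexity assumption, every such operator needs formulas of size $N^{3-o(1)}$ on some two-source inputs of size $N$, and $2^{\Omega(N)}$ clauses on some clausal ones.

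## 1 Introduction

Belief merging combines several knowledge bases into one that is consistent and respects an integrity constraint. When the formulas carry degrees of certainty, possibilistic logic [7] is a standard framework for the task. Its main weakness is the *drowning effect* [2]: a conflict suppresses formulas that have nothing to do with it.

Qi, Du, Liu and Bell [18] define an operator $\Delta^{Lex}$ that compares vectors of possibility degrees lexicographically and returns a classical base. On unweighted bases it satisfies the IC postulates of Konieczny and Pino Pérez [13]. It comes with an algorithm that writes down a base equivalent to the result, and it is presented as free of the drowning effect. However, the output of the algorithm can be exponentially long, and the operator does drown formulas, even in one of the examples of [18].

Sums of Hamming distances are the familiar cure for drowning. But Cadoli et al. [4] showed that revision by Hamming distance has no polynomial-size results unless the polynomial hierarchy collapses. Their bounds concern individual operators, so they leave room for a better designed operator that is rational, free of drowning and compact.

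In this paper, we determine exactly when such an operator exists. We consider operators that take consistent sources and introduce no new variables, and we measure the shortest formula equivalent to the result. We distinguish two postulates against drowning. (D1) says that a formula unrelated to the rest of the input is kept. (D2) says that an unrelated mistake by a source destroys no conclusion.

- $\Delta^{Lex}$ violates both postulates. It has a refinement that satisfies (D1), satisfies the IC postulates on unweighted bases, and has polynomial-size results (Propositions 1 and 2).
- An operator with polynomial-size results that satisfies (D2) and, on unweighted bases, the IC postulates exists **if and only if** unambiguous circuits have polynomial-size formulas (Proposition 6). The lower bound needs only two sources. It assumes no distance, no aggregation function and no symmetry between variables.
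- Every operator satisfying (D2) and the IC postulates on unweighted bases obeys unconditional lower bounds, nearly cubic for formulas and exponential for clause sets (Proposition 4).

Section 2 fixes notation. Section 3 introduces the two postulates and refines $\Delta^{Lex}$. Section 4 proves the lower bounds, and Section 5 gives the matching construction. Related work and conclusions follow.

## 2 Preliminaries on Possibilistic Logic and Merging

Since we study growth rates, we take an infinite supply of variables $p_1,p_2,\dots$. Formulas use $\neg,\wedge,\vee,\top,\bot$. The *size* $|\phi|$ is the number of occurrences of variables and constants in $\phi$. A *world* over a finite set $V$ of variables is the subset of $V$ that it makes true, and $\triangle$ is symmetric difference. We write $\phi^D$ for $\phi$ with the variables in $D$ negated. Thus $\omega\models\phi^D$ iff $\omega\triangle D\models\phi$.

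A *possibilistic knowledge base*, or *source*, is a finite nonempty set $B$ of pairs $(\phi,a)$ with $a\in(0,1]$. We write $B^*$, $B_{\ge a}$ and $B_{>a}$ for the conjunction of all its formulas, of those of weight at least $a$, and of those of weight above $a$. As in [13], every source is consistent. The degree $\pi_B(\omega)$ is $1$ minus the largest weight of a formula of $B$ that $\omega$ falsifies, and is $1$ if there is none. A source is *flat* if all its weights are $1$, and we then identify it with $B^*$.

A *profile* $\mathcal E=\{B_1,\dots,B_n\}$ is a nonempty multiset of sources. We write $+$ for multiset union, and omit the braces around a single source. An *instance* is a profile together with a constraint $\mu$. Its size $N$ is the total size of its formulas.

**Definition 1** *A merging operator maps each instance to a formula $\Delta_\mu(\mathcal E)$ over the variables of that instance. It is* compact *if $\Delta_\mu(\mathcal E)$ always has an equivalent formula of size at most a fixed polynomial in $N$.*

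Compactness does not require that the short formula be easy to find. The following postulates are from [18].

**(P1)** $\Delta_\mu(\mathcal E)\vdash\mu$.

**(P2)** $\Delta_\mu(\mathcal E)$ is consistent whenever $\mu$ is.

**(P3)** $\Delta_\mu(\mathcal E)\equiv\mu\wedge\bigwedge_iB_i^*$ whenever the right side is consistent.

**(P4)** Up to equivalence, the result depends only on the models of $\mu$ and the multiset of distributions $\pi_{B_i}$.

**(P5), (P6)** $\Delta_\mu(\mathcal E+\mathcal E')\equiv\Delta_\mu(\mathcal E)\wedge\Delta_\mu(\mathcal E')$ whenever the right side is consistent.

**(P7), (P8)** $\Delta_{\mu\wedge\nu}(\mathcal E)\equiv\Delta_\mu(\mathcal E)\wedge\nu$ whenever the right side is consistent.

On flat profiles these are the IC postulates of [13], except for fairness:

**(IC4)** If flat sources $K,K'$ both entail $\mu$, then $\Delta_\mu(K+K')$ is consistent with $K$ iff it is consistent with $K'$.

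We call an operator *compatible* if it satisfies (P1)–(P8) and (IC4) on flat profiles.

Two more postulates appear in [18]. (P9) demands the conclusion of (IC4) for $B_1^*$ and $B_2^*$, for certain pairs of weighted sources. We only need the fact that these pairs satisfy $B_1^*\vdash\mu$ and $B_2^*\vdash\mu$. (P10) demands that the result entail every source formula of weight above $Inc_\mu(\mathcal E)$. This is the largest $a$ for which $\mu\wedge\bigwedge_i(B_i)_{\ge a}$ is inconsistent, or $0$ if there is none.

Our constructions are *score operators*. Each source $B$ gives each world a score in a totally ordered abelian group. The score function depends only on $\pi_B$, is zero on the models of $B^*$, and is positive elsewhere. The operator selects the models of $\mu$ of least total score. Such an operator satisfies (P1)–(P8). For (P5) and (P6), note that if two functions have a common minimizer, then the minimizers of their sum are exactly their common minimizers. The other postulates are immediate.

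The operator $\Delta^{Lex}$ sorts $(\pi_{B_1}(\omega),\dots,\pi_{B_n}(\omega))$ in decreasing order and selects the models of $\mu$ with the lexicographically largest vector.

**Definition 2** *A Boolean circuit $C(x,w)$ is* unambiguous *if for each $x$ at most one $w$ satisfies it. It computes the function $f(x)=\exists w\,C(x,w)$. Its size is its number of inputs and gates, and gates have fan-in at most two. Let $F(s)$ be the least number such that every function with an unambiguous circuit of size at most $s$ has a formula of size at most $F(s)$.*

If $F$ is polynomially bounded, then $\mathrm{P/poly}=\mathrm{NC}^1/\mathrm{poly}$ and $\mathrm{UP}\subseteq\mathrm{NC}^1/\mathrm{poly}$. The decision version of integer factorization is in UP [8], so factorization would then have polynomial-size circuits.

## 3 Merging without the Drowning Effect

### 3.1 Definition

We consider two postulates.

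**(D1)** If $(\phi,a)$ belongs to a source and the variables of $\phi$ occur nowhere else in the instance, then $\Delta_\mu(\mathcal E)\vdash\phi$.

**(D2)** Let $\ell$ be a literal whose variable does not occur in $\mu$, $B$ or $\mathcal E$, where $\mathcal E$ may be empty. Then, for every weight $a$,
$$\Delta_{\mu\wedge\neg\ell}\big((B\cup\{(\ell,a)\})+\mathcal E\big)\ \vdash\ \Delta_\mu(B+\mathcal E).$$

In (D2), one source makes an extra claim on a new subject, and the constraint says that the claim is false. The postulate asks that the earlier conclusions survive. It does not forbid new conclusions.

**Example 1** *Section 6 of [18] merges $\{(\neg p_2,0.8),(p_4,0.6)\}$ and $\{(p_2,0.9),(p_1,0.8),(p_3,0.6)\}$ under $p_1\vee p_2$. The result of $\Delta^{Lex}$ is $p_1\wedge p_2\wedge p_3$. The formula $p_4$ is lost, so (D1) fails. Also $\Delta^{Lex}_\top(p)\equiv p$, whereas $\Delta^{Lex}_{\neg q}(p\wedge q)\equiv\neg q$. So (D2) fails too.*

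To repair the first failure, we use a distance that records which variables were changed. Order the integer polynomials in an indeterminate $\tau$ by the sign of the leading coefficient of their difference. Put
$$\delta(D)=\sum_{p_j\in D}\tau^j,\qquad d(\omega,K)=\min_{\omega'\models K}\delta(\omega\triangle\omega').$$
The map $\delta$ is injective, positive on nonempty sets, and additive on disjoint sets. Hence $\delta(\omega\triangle\omega')$ obeys the triangle inequality, and each world has exactly one nearest model of $K$.

**Definition 3** *The operator $\Delta^{Ref}$ sorts $(d(\omega,B_1^*),\dots,d(\omega,B_n^*))$ in decreasing order. Among the models of $\Delta^{Lex}_\mu(\mathcal E)$, it selects those with the lexicographically smallest vector.*

### 3.2 Logical properties

**Proposition 1** *$\Delta^{Ref}$ satisfies (P1)–(P8), (IC4) and (D1), and $\Delta^{Ref}_\mu(\mathcal E)\vdash\Delta^{Lex}_\mu(\mathcal E)$.*

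*Proof.* The entailment holds by definition. Order formal integer combinations of symbols $e_v$ by the coefficient of the largest $v$ at which they differ. Then $\Delta^{Ref}$ is the score operator whose scores are the lexicographically ordered pairs $(e_1-e_{\pi_B(\omega)},\ e_{d(\omega,B^*)}-e_0)$. This gives (P1)–(P8).

If $K\wedge K'$ is consistent, (IC4) follows from (P3). Otherwise $\Delta^{Lex}_\mu(K+K')\equiv K\vee K'$. A model of $K$ has the vector $(d(\omega,K'),0)$, and symmetrically for $K'$. So both ends of a closest pair of models are selected.

For (D1), let $\phi$ occur in $B_i$ and let $\omega$ be a model of $\mu\wedge\neg\phi$. Reassign the variables of $\phi$ so that $\phi$ holds. This preserves $\mu$ and lowers no possibility degree. It strictly lowers $d(\omega,B_i^*)$ and leaves the other distances unchanged. So $\omega$ is not selected. ∎

We do not claim (P9) or (P10) for $\Delta^{Ref}$. In fact $\Delta^{Lex}$ itself violates (P10), contrary to Proposition 1 of [18]. Under $\top$, it merges $\{(p,0.9)\}$ and two copies of $\{(\neg p,0.1)\}$ into $\neg p$.

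### 3.3 Syntactical counterpart

Algorithm 1 of [18] returns $2^m$ disjuncts on the $2m$ flat sources $p_1,\neg p_1,\dots,p_m,\neg p_m$ with $\mu=\top$. Such growth can always be avoided.

**Proposition 2** *On instances with $n$ sources, $\Delta^{Lex}$ and $\Delta^{Ref}$ have results of size $O(n^cN)$, for an absolute constant $c$. In particular, both are compact.*

*Proof.* Assume that $\mu$ is consistent. Let $Th_j$ say that at least $j$ of its $n$ arguments are true. It has formulas of size polynomial in $n$ [19].

Let $a_1\ge\dots\ge a_n$ be the optimal vector of possibility degrees. Since $\pi_B(\omega)\ge a$ iff $\omega\models B_{>1-a}$, the formula
$$\lambda=\mu\wedge\bigwedge_{j=1}^nTh_j\big((B_1)_{>1-a_j},\dots,(B_n)_{>1-a_j}\big)$$
defines the models of $\mu$ whose sorted vector is componentwise at least the optimal one. These are exactly the models of $\Delta^{Lex}_\mu(\mathcal E)$.

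Let $\delta(D_1)\ge\dots\ge\delta(D_n)$ be the optimal vector in Definition 3, and put $\theta_{i,j}=\bigvee_{l\ge j}(B_i^*)^{D_l}$. We claim that
$$\Delta^{Ref}_\mu(\mathcal E)\equiv\lambda\wedge\bigwedge_{j=1}^nTh_{n-j+1}(\theta_{1,j},\dots,\theta_{n,j}).$$
As $\delta$ is injective, $d(\omega,B_i^*)=\delta(D_l)$ implies $\omega\models(B_i^*)^{D_l}$. So every selected world satisfies the right side. Conversely, $\omega\models\theta_{i,j}$ implies $d(\omega,B_i^*)\le\delta(D_j)$. So a model of the right side has its $j$th largest distance at most $\delta(D_j)$ for all $j$, and is selected. ∎

## 4 Lower Bounds on the Syntactical Counterpart

Throughout this section, $\Delta$ is any compatible operator that satisfies (D2) for flat profiles and $a=1$. All sources are flat.

The idea is easiest to see for a sum of weighted Hamming distances. One source stores a witness $w$ for an input $x$, and the other stores the complement of $w$. The constraint sets all witness variables to false. Each witness variable is then paid for exactly once, whatever $w$ is. So the result can record that $x$ has a witness without recording the witness. Since $\Delta$ is not assumed to come from a distance, we must derive this cancellation from the postulates.

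### 4.1 Consequences of the postulates

Fix a finite set $V$ of variables. By the representation theorem of [13], each profile $\mathcal E$ over $V$ has a total preorder $\le_{\mathcal E}$ on worlds with the following properties.

- For $\mu$ over $V$, the models of $\Delta_\mu(\mathcal E)$ are the minimal models of $\mu$.
- A single source ties its models and strictly prefers them to all other worlds.
- If $x\le_{\mathcal E}y$ and $x\le_{\mathcal E'}y$, then $x\le_{\mathcal E+\mathcal E'}y$. The conclusion is strict if either premise is.

The last property gives *cancellation*: adding or removing a subprofile that ties $x$ and $y$ does not change their comparison. By convention, the empty profile ties all worlds. A profile that ties all worlds is *null*. We write $[x]$ for the conjunction of the literals over $V$ that are true in $x$.

**Lemma 1**

*(a) If $\mathcal E$ is over $V'\subseteq V$, then it compares $x$ and $y$ as it compares $x\cap V'$ and $y\cap V'$ over $V'$.*

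*(b) If $y$ is a $\le_{[x]}$-minimal model of $K$, then $K+[x]$ ties $x$ and $y$.*

*(c) The profile $p+\neg p$ is null for every variable $p$.*

*(d) Suppose that the variable of $\ell$ does not occur in $K+\mathcal E$, and that $x,y\models\neg\ell$. If $x<_{K+\mathcal E}y$, then $x<_{(K\wedge\ell)+\mathcal E}y$.*

*Proof.* (a) Take a constraint over $V'$ that has one model over $V'$. The result is consistent, entails the constraint and is over $V'$, so it is equivalent to the constraint. Hence all extensions of that model to $V$ are tied. Now take the constraint over $V'$ whose models are $x\cap V'$ and $y\cap V'$. Both $x\le_{\mathcal E}y$ and the corresponding inequality over $V'$ say that $x$ satisfies the result.

(b) Put $\mu=K\vee[x]$. By (P1), (P2) and (IC4), the models of $\Delta_\mu(K+[x])$ include $x$ and some model of $K$. By cancellation, $K+[x]$ orders the models of $K$ as $[x]$ does. So $y$ is selected too.

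(c) Apply (IC4) with $\mu=\top$ over $\{p\}$, and then (a).

(d) Let $V'$ be $V$ without the variable of $\ell$. Let $\mu$ over $V'$ have the models $x\cap V'$ and $y\cap V'$. Then $y\not\models\Delta_\mu(K+\mathcal E)$. By (D2), $y$ is not selected by $(K\wedge\ell)+\mathcal E$ under $\mu\wedge\neg\ell$. The only models of this constraint are $x$ and $y$. ∎

We use (a) freely below. In particular, a literal ties any two worlds that agree on its variable.

A *term* is a nonempty consistent set of literals, read as a conjunction. For a term $t$, define the profile
$$Z_t=t+\sum_{\ell\in t}\neg\ell .$$
Here one source asserts $t$, and each of its literals is denied by a separate source. The next lemma turns the one-way entailment in (D2) into exact ties.

**Lemma 2** *There is a finite set $Q$ of variables such that $Z_t$ is null for every term $t$ with no variable in $Q$.*

*Proof.* Call $t$ *bad* if $Z_t$ is not null. By Lemma 1(c), a bad term has at least two literals.

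We first show that a bad term $t$ has a literal $\ell$ and worlds $x,y\models\neg\ell$ with $x<_{Z_t}y$. Work over the variables of $t$, and suppose not. Then $Z_t$ ties every countermodel of $t$ with the world that falsifies all literals of $t$. Let $z$ be the model of $t$. Choose $\ell\in t$, and let $z'$ differ from $z$ only on $\ell$. By (D2) and (P3),
$$\Delta_{\neg\ell}(t)\vdash\Delta_\top(t\setminus\{\ell\})\equiv t\setminus\{\ell\}.$$
So $z'$ is the $\le_t$-minimal model of $\neg\ell$. Since $t=[z]$, Lemma 1(b) shows that $t+\neg\ell$ ties $z$ and $z'$. The other members of $Z_t$ tie them as well. Thus $Z_t$ is null, a contradiction.

Next, suppose that $t$ and $t'$ are inclusion-minimal bad terms on disjoint sets of variables. Take $\ell,x,y$ for $t$ and $\ell',x',y'$ for $t'$ as above. Put
$$u=x\cup y',\qquad v=y\cup x'.$$
Both worlds satisfy $\neg\ell\wedge\neg\ell'$. We have $u<_{Z_t}v$ and $v<_{Z_{t'}}u$.

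By minimality, $Z_{t\setminus\{\ell\}}$ is null. So $Z_{t\setminus\{\ell\}}+Z_{t'}$ strictly prefers $v$ to $u$. This profile does not mention the variable of $\ell$. By Lemma 1(d), the preference survives when the source $t\setminus\{\ell\}$ is replaced by $t$. It also survives the addition of the source $\neg\ell$, which ties $u$ and $v$. Hence $Z_t+Z_{t'}$ strictly prefers $v$. Exchanging the roles of $t$ and $t'$ shows that it strictly prefers $u$, a contradiction.

So any two minimal bad terms share a variable. Every bad term contains a minimal one. Take for $Q$ the variables of one minimal bad term, or $\emptyset$ if there is none. ∎

We now choose "light" variables $W$ and "heavy" variables $H$. The choice depends on $\Delta$.

**Lemma 3** *For all $m,h\ge1$ there are disjoint sets $W,H$ of $m$ and $h$ variables such that the following holds over $V=W\cup H$. Let $x$ be a world, $S\subseteq W\setminus x$, and $K$ a source with $x\cup S\models K$. Suppose that*
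$$|S\setminus z|\le|(z\setminus x)\cap H|\quad\text{for every model }z\text{ of }K.$$
*Then $K+\sum_{p\in S}\neg p$ ties $x$ and $x\cup S$.*

*Proof.* Take any set $V$ of $m+h$ variables outside $Q$. Let $A_x$ be the profile that has each literal of $[x]$ as a separate source. We have the identity of profiles
$$[x]+\sum_{p\in V}(p+\neg p)=A_x+Z_{[x]}.$$
By Lemmas 1(c) and 2, replacing $[x]$ by $A_x$ in a profile therefore leaves its preorder unchanged.

Sort the worlds $\{p\}$, $p\in V$, in increasing order under $\le_{A_\emptyset}$. Let $W$ consist of the first $m$ variables and $H$ of the rest. Cancelling the other literals gives
$$\{p\}\le_{\neg p+\neg q}\{q\}\qquad(p\in W,\ q\in H).\tag{1}$$

Let $y=x\cup S$, and let $z$ be a model of $K$. Match the elements of $S\setminus z$ to distinct elements of $(z\setminus x)\cap H$. For a matched pair $p,q$, both $\neg p$ and $\neg q$ belong to $A_x$. Also $y\cap\{p,q\}=\{p\}$ and $z\cap\{p,q\}=\{q\}$. By (1), these two sources together weakly prefer $y$ to $z$. On an unmatched variable, $y$ agrees with $x$ or with $z$, so the corresponding source of $A_x$ weakly prefers $y$ as well.

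Thus $y$ is a minimal model of $K$ under $A_x$, and hence under $[x]$. By Lemma 1(b), $K+[x]$ ties $x$ and $y$, and so does $K+A_x$. Cancel the literals on the variables outside $S$. ∎

### 4.2 Encoding a function in two sources

A function $f$ is a *projection* of a formula $\psi$ if it is obtained by substituting literals and constants for the variables of $\psi$. Any formula, circuit or clause set equivalent to $\psi$ then yields one for $f$ that is no larger, if negated inputs are free.

**Lemma 4** *Let $X,W$ be disjoint sets of $n,m\ge1$ variables, let $\phi_1,\phi_2$ be formulas over $X\cup W$, and let $k\ge1$. Suppose that maps $S_1,S_2:2^X\to2^W$ satisfy, for all $x\subseteq X$ and $i\in\{1,2\}$:*

*(i) $x\cup S_i(x)\models\phi_i$;*

*(ii) $|S_i(x)\setminus T|\le k\,|x\triangle x'|$ whenever $x'\subseteq X$, $T\subseteq W$ and $x'\cup T\models\phi_i$;*

*(iii) $S_1(x)\cup S_2(x)=W$.*

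*Let $f(x)=1$ iff $S_1(x)\cap S_2(x)=\emptyset$, and assume that $f$ is not identically $0$. Then $f$ is a projection of $\Delta_\mu(K_1+K_2)$ for an instance of size $|\phi_1|+|\phi_2|+O(kn+m)$. The instance is in CNF if $\phi_1$ and $\phi_2$ are.*

*Proof.* Apply Lemma 3 with $h=2kn$, and rename the variables of $W$ so that they are the light ones. To each variable of $X$, assign $k$ heavy variables as positive copies and $k$ as negative copies. Let $e(x)\subseteq H$ consist of the positive copies of the variables in $x$ and the negative copies of the others. Then
$$|e(x')\setminus e(x)|=k\,|x\triangle x'|.\tag{2}$$
A 2-CNF $\gamma$ of size $O(kn)$ says that the heavy part of a world has the form $e(x)$. Let $K_i$ be $\gamma\wedge\phi_i$, with each variable of $X$ replaced by one of its positive copies. Put
$$\mu=\gamma\wedge\bigwedge_{p\in W}\neg p.$$
Write $\langle x,T\rangle=e(x)\cup T$ for $T\subseteq W$. The models of $\mu$ are the worlds $u_x=\langle x,\emptyset\rangle$. It suffices to show that $u_x$ is selected iff $f(x)=1$.

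Let $\Lambda=\sum_{p\in W}\neg p$. For $p\in W$, let $J_{i,p}$ be a source whose models are exactly the worlds $\langle x,T\rangle$ with $p\in T\cup S_i(x)$. These auxiliary sources are not part of the instance, so their size does not matter.

*Step 1: $K_i+\Lambda$ ties $u_x$ and $\langle x,S_i(x)\rangle$.*

By (i), (ii) and (2), Lemma 3 applies to $K_i$, the world $u_x$ and the set $S_i(x)$. The sources $\neg p$ with $p\notin S_i(x)$ also tie the two worlds.

*Step 2: $J_{i,p}+\neg p$ ties all worlds $\langle x,T\rangle$ such that $p\in T$ or $p\notin S_i(x)$.*

The worlds with $p\in T$ all satisfy $J_{i,p}$ and agree on $p$, so they are tied. Now let $p\notin T\cup S_i(x)$. A model $\langle x',T'\rangle$ of $J_{i,p}$ either contains $p$ or has $x'\ne x$. In the latter case it contains a heavy variable outside $e(x)$. So Lemma 3 applies with $S=\{p\}$, and ties $\langle x,T\rangle$ with $\langle x,T\cup\{p\}\rangle$.

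*Step 3: $P_i=K_i+\Lambda+\sum_{p\in W}J_{i,p}$ ties all the worlds $u_x$.*

The worlds $\langle x,S_i(x)\rangle$, $x\subseteq X$, are models of $K_i$. For every $p$, they are all covered by Step 2. So $P_i$ ties them with one another.

Next, each $J_{i,p}$ ties $u_x$ with $\langle x,S_i(x)\rangle$. If $p\in S_i(x)$, both worlds are models of it. If $p\notin S_i(x)$, both are covered by Step 2 and agree on $p$, so we may cancel $\neg p$. Together with Step 1, this shows that $P_i$ ties $u_x$ with $\langle x,S_i(x)\rangle$. The step follows by transitivity.

Put $J_p=J_{1,p}+J_{2,p}$ and $J=\sum_{p\in W}J_p$. Add $P_1$ and $P_2$, and cancel the two copies of $\Lambda$, which tie all $u_x$. We obtain
$$K_1+K_2+J\ \text{ ties all the worlds }u_x.\tag{3}$$

*Step 4: $J_p$ ties all $u_x$ with $p\notin S_1(x)\cap S_2(x)$, and strictly prefers to them every $u_{x'}$ with $p\in S_1(x')\cap S_2(x')$.*

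Let $p\notin S_1(x)\cap S_2(x)$. By (iii), there is exactly one $i$ with $p\notin S_i(x)$. By Step 2, $J_{i,p}+\neg p$ ties $u_x$ with $\langle x,\{p\}\rangle$. Both worlds satisfy $J_{3-i,p}$, so $J_p+\neg p$ ties them too. That profile also ties all worlds of the form $\langle x'',\{p\}\rangle$. Hence it ties all the $u_x$ in question, and we may cancel $\neg p$. For the second claim, $u_{x'}$ satisfies both sources of $J_p$, while $u_x$ satisfies exactly one.

To finish, let $f(x)=1$. If $f(x')=1$, then $J$ ties $u_x$ and $u_{x'}$ by Step 4. By (3), so does $K_1+K_2$. If $f(x')=0$, then $u_{x'}<_Ju_x$ by Step 4, and (3) forces $u_x<_{K_1+K_2}u_{x'}$. ∎

### 4.3 The bounds

The constants in the following two propositions do not depend on the operator.

**Proposition 3** *Let $\Delta$ be compatible and satisfy (D2). For every $s$, there is an instance of size $O(s^2)$ with two flat sources whose result has no equivalent formula of size less than $F(s)$.*

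*Proof.* Let $f$ have an unambiguous circuit of size at most $s$ and require formulas of size $F(s)$. We may assume that $f$ is not identically $0$ and that the circuit has a gate. Let $X$ be the ordinary inputs. Let $W$ consist of the witness inputs and one variable for each gate. A formula $\phi$ of size $O(s)$ says that all gate values are correct and that the output is true. If $f(x)=1$, exactly one $w(x)\subseteq W$ satisfies $x\cup w(x)\models\phi$. Otherwise none does. Put
$$\phi_1=\phi\vee\bigwedge_{p\in W}p,\qquad\phi_2=\phi^W\vee\bigwedge_{p\in W}p.$$
If $f(x)=1$, let $S_1(x)=w(x)$ and $S_2(x)=W\setminus w(x)$. Otherwise let $S_1(x)=S_2(x)=W$. The two sets are disjoint iff $f(x)=1$, and conditions (i) and (iii) of Lemma 4 hold.

Take $k=|W|$. Condition (ii) is trivial when $x'\ne x$. When $x'=x$, the set $T$ is $S_i(x)$ or $W$, so $S_i(x)\setminus T=\emptyset$. By Lemma 4, $f$ is a projection of the result of an instance of size $O(s^2)$. ∎

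When each input influences few gates, a smaller $k$ suffices. This gives bounds that need no assumption about $F$.

**Proposition 4** *Let $\Delta$ be compatible and satisfy (D2). Each of the following holds for a family of instances with two flat sources and unbounded size $N$.*

*(a) The instance is in CNF, and every CNF for the result has $2^{\Omega(N)}$ clauses.*

*(b) The instance is in CNF, and for each fixed $d\ge2$, every depth-$d$ unbounded fan-in AND/OR circuit for the result has size $2^{\Omega((N/\log N)^{1/(d-1)})}$.*

*(c) Every formula for the result has size at least $N^{3-o(1)}$.*

*Proof.* Take a deterministic circuit with inputs $X$ and gates $G$, in which each input has a path to at most $k$ gates. Let $g(x)\subseteq G$ be the set of gates that are true on $x$. Its graph is defined by a CNF $\psi$ of size $O(|G|)$. Let $f(x)$ be the value of a formula $\chi$ at $x\cup g(x)$. With a new variable $r$, put $W=G\cup\{r\}$ and
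$$\phi_1=\psi\wedge r,\qquad\phi_2=\psi^G\wedge(r\vee\chi^G).$$
Let $S_1(x)=g(x)\cup\{r\}$. Let $S_2(x)$ be $G\setminus g(x)$, with $r$ added iff $f(x)=0$.

These sets are disjoint iff $f(x)=1$, and conditions (i) and (iii) hold. Every model $x'\cup T$ of $\phi_i$ has $T\supseteq S_i(x')$, and $|S_i(x)\triangle S_i(x')|\le(k+1)|x\triangle x'|$. So (ii) holds with $k+1$ in place of $k$. If $f$ is not identically $0$, it is therefore a projection of the result of an instance of size $O(k|X|+|G|+|\chi|)$. The instance is in CNF when $\chi$ is a clause.

(a) Use the gates $x_j\wedge y_j$ for $j\le n$, and let $\chi$ be their disjunction. Then $k=1$ and $N=O(n)$. Consider the $2^n$ countermodels of $f$ that contain exactly one of $x_j,y_j$ for each $j$. A clause falsified by two of them is falsified by their union, which is a model of $f$. So $f$ needs $2^n$ clauses.

(b) Use a balanced tree of parity gates on $n$ inputs, and let $\chi$ be its root. Then $k=O(\log n)$ and $N=O(n\log n)$. Parity needs depth-$d$ circuits of size $2^{\Omega(n^{1/(d-1)})}$ [10].

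(c) Let $n=2^b$. Andreev's function [1] takes a table of $n$ bits and $b$ blocks of $\lfloor n/b\rfloor$ bits. It returns the table entry addressed by the parities of the blocks. It needs formulas of size $n^{3-o(1)}$ [11]. Use a balanced parity tree for each block, and let $\chi$ be the table look-up, which has a formula of size $O(n)$. Again $N=O(n\log n)$. ∎

For comparison, the result of $\Delta^{Lex}$ on two flat sources is $\mu\wedge K_1\wedge K_2$, $\mu\wedge(K_1\vee K_2)$ or $\mu$. It has size at most $N$. For inputs in CNF, it has a CNF of size $O(N^2)$.

## 5 Tightness of the Lower Bound

We now show that Proposition 3 is optimal up to a polynomial change in the argument of $F$. This remains so if the operator must also satisfy (D1) and respect the weights in the sense of (P10).

**Definition 4** *A source $B$ gives a world $\omega$ the score $a\mapsto d(\omega,B_{\ge a})$, a left-continuous step function on $(0,1]$. Such functions are added pointwise and compared at the largest $a$ at which they differ. Let $\Delta^{Sum}$ be the resulting score operator.*

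**Proposition 5** *$\Delta^{Sum}$ satisfies (P1)–(P8), (P10), (IC4), (D1) and (D2). Its results have unambiguous circuits of size $O(N^3)$, and hence formulas of size at most $F(O(N^3))$. If all weights are first reset to $1$, the same holds with (P9) in place of (P10).*

*Proof.* Assume that $\mu$ is consistent. (P1)–(P8) hold as for every score operator.

For (P10), we may assume $Inc_\mu(\mathcal E)<1$. Some model of $\mu$ has total score zero at every $a>Inc_\mu(\mathcal E)$. So the same is true of every selected world.

For (IC4), the triangle inequality shows that $d(\omega,K)+d(\omega,K')$ is at least the distance between a closest pair of models of $K$ and $K'$. Both ends of the pair attain this value. When the weights are reset to $1$, this also gives (P9).

For (D1), take a model of $\mu\wedge\neg\phi$ and reassign the variables of $\phi$ so that $\phi$ holds. This lowers the distance to every cut containing $\phi$ and changes no other distance.

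For (D2), let $p$ be the variable of $\ell$. On every model of $\neg\ell$, the formula $(\ell,a)$ adds the same function to the score: $\delta(\{p\})$ on $(0,a]$ and zero above. So the comparisons between these models do not change.

It remains to build the circuit. Let $a_1>\dots>a_L$ be the weights in $\mathcal E$. A total score is determined by its values at these weights. Let $\sum_jc_{l,j}\tau^j$ be the value of the optimal total score at $a_l$. The circuit has input $\omega$, and its witness consists of worlds $\omega_{i,l}$ for $i\le n$ and $l\le L$. It checks that

- $\omega\models\mu$;
- $\omega_{i,l}\models(B_i)_{\ge a_l}$ for all $i$ and $l$;
- for each $l$ and each variable $p_j$ of the instance, exactly $c_{l,j}$ indices $i$ have $p_j\in\omega\triangle\omega_{i,l}$.

Its size is $O(N^3)$. If $\omega$ is selected, its nearest models of the cuts form a witness.

Conversely, any witness gives, for every $l$,
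$$\sum_id(\omega,(B_i)_{\ge a_l})\le\sum_i\delta(\omega\triangle\omega_{i,l})=\sum_jc_{l,j}\tau^j.$$
Since $\omega\models\mu$ and the right sides describe the optimum, equality holds for every $l$. So $\omega$ is selected, and each $\omega_{i,l}$ is a nearest model of its cut. Nearest models are unique, so the witness is unique. ∎

Propositions 3 and 5 give our main result.

**Proposition 6** *The following statements are equivalent.*

1. *Some compact compatible operator satisfies (D2).*
2. *Some compatible operator satisfies (D2) and has polynomial-size results on instances with two flat sources.*
3. *Some compact operator satisfies (P1)–(P8), (P10), (IC4), (D1) and (D2).*
4. *$F$ is polynomially bounded.*

*Proof.* Clearly 3 implies 1, and 1 implies 2. By Proposition 3, 2 implies 4. By Proposition 5, 4 implies 3. ∎

The same proof applies if results may be written as circuits. Statement 4 then says that unambiguous circuits have equivalent deterministic circuits of polynomial size. This still gives polynomial-size circuits for factorization.

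Proposition 2 shows that (D2) cannot be replaced by (D1). Three other features of the lower bound are also needed.

*Two sources.* For one flat source, $\Delta^{Sum}_\mu(K)\equiv\mu\wedge K^D$, where $\delta(D)$ is the optimal distance. So in this case drowning can be avoided with results of size $N$.

*Fairness.* Split each $B_i^*$ into the literals that it entails and the formula that remains when these are set to true. Let the score count the falsified pieces. This operator satisfies (P1)–(P8). It satisfies (D2), because the new literal adds one piece, which is false in every model of the constraint. It is compact, because its result is $\mu$ conjoined with one threshold over $O(N)$ pieces of total size $O(N)$. So (IC4) cannot be dropped.

*Logical equivalence.* The circuit of Proposition 5 can be encoded as a polynomial-size formula with auxiliary variables. That formula has the same consequences as $\Delta^{Sum}_\mu(\mathcal E)$ over the original variables. Our bounds concern bases equivalent to the result, which is the notion of syntactical counterpart used in [18].

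## 6 Related Work

The closest work is that of Cadoli, Donini, Liberatore and Schaerf [4], continued in [5, 14]. They introduced compact representability for revision, and distinguished logical equivalence from equivalence for queries. They settled the question for the standard operators one at a time, with lower bounds conditional on the polynomial hierarchy. The device of negating a set of variables in a base also appears in [4]. Our lower bounds follow from postulates, so they cover all operators in the class, including those that treat variables unequally. The difference matters: unequal treatment makes revision of a flat base linear in size (Section 5), but cannot do the same for merging. We know of no earlier postulate-based size bound for merging, nor of an earlier link with unambiguous computation.

The drowning effect is discussed in [2], and for possibilistic combination rules in [3]. Our two postulates are in the spirit of Parikh's relevance principle [16]. Heyninck et al. [12] relate drowning to syntax splitting for conditional inference. Gabbay and Schlechta [9] show that Hamming distances give decomposable revision operators. Conditions related to our requirement that no new variables appear are studied by Marquis and Schwind [15].

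Our constructions combine known ingredients. $\Delta^{Ref}$ and $\Delta^{Sum}$ use the GMax and sum aggregations of [13], and merging level by level goes back to [6, 17]. Adding auxiliary voters and cancelling them is a standard method in social choice, as in Young's axiomatization of Borda's rule [20].

## 7 Conclusion and Discussion

We have measured the space needed to remove the drowning effect from merging. The operator of [18] can be refined, with results of polynomial size, so that it keeps every formula unrelated to the rest of the input. Protecting conclusions from a source's unrelated mistakes costs much more. Among compatible operators that satisfy (D2) and introduce no new variables, the best possible worst-case size of the result lies between $F(\Omega(\sqrt N))$ and $F(O(N^3))$.

The superpolynomial bound for unrestricted formulas is conditional. Proposition 6 shows that removing the condition is the same problem as separating unambiguous circuits from formulas. We have not determined the exact polynomial growth of the results of $\Delta^{Lex}$, nor whether the quadratic overhead in Proposition 3 can be made linear.

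## References

[1] A. E. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of π-schemes. *Moscow University Mathematics Bulletin*, 42, 1987.

[2] S. Benferhat, C. Cayrol, D. Dubois, J. Lang, H. Prade. Inconsistency management and prioritized syntax-based entailment. *IJCAI*, 1993.

[3] S. Benferhat, D. Dubois, S. Kaci, H. Prade. A principled analysis of merging operations in possibilistic logic. *UAI*, 2000. arXiv:1301.3835.

[4] M. Cadoli, F. M. Donini, P. Liberatore, M. Schaerf. The size of a revised knowledge base. *Artificial Intelligence*, 115, 1999.

[5] M. Cadoli, F. M. Donini, P. Liberatore, M. Schaerf. Space efficiency of propositional knowledge representation formalisms. *Journal of Artificial Intelligence Research*, 13, 2000. arXiv:1106.0233.

[6] J. Delgrande, D. Dubois, J. Lang. Iterated revision as prioritized merging. *KR*, 2006.

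[7] D. Dubois, J. Lang, H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3, 1994.

[8] M. R. Fellows, N. Koblitz. Self-witnessing polynomial-time complexity and prime factorization. *Designs, Codes and Cryptography*, 2, 1992.

[9] D. Gabbay, K. Schlechta. Conditionals and modularity in general logics. arXiv:1005.5242, 2010.

[10] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[11] J. Håstad. The shrinkage exponent of De Morgan formulas is 2. *SIAM Journal on Computing*, 27, 1998.

[12] J. Heyninck, G. Kern-Isberner, T. Meyer, J. Haldimann, C. Beierle. Conditional syntax splitting for non-monotonic inference operators. *AAAI*, 2023.

[13] S. Konieczny, R. Pino Pérez. Merging information under constraints: a logical framework. *Journal of Logic and Computation*, 12, 2002.

[14] P. Liberatore, M. Schaerf. The compactness of belief revision and update operators. *Fundamenta Informaticae*, 62, 2004.

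[15] P. Marquis, N. Schwind. Lost in translation: language independence in propositional logic – application to belief change. *Artificial Intelligence*, 206, 2014.

[16] R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, vol. 2, 1999.

[17] G. Qi. A model-based approach for merging prioritized knowledge bases in possibilistic logic. *AAAI*, 2007.

[18] G. Qi, J. Du, W. Liu, D. Bell. Merging knowledge bases in possibilistic logic by lexicographic aggregation. *UAI*, 2010. arXiv:1203.3508.

[19] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

[20] H. P. Young. An axiomatization of Borda's rule. *Journal of Economic Theory*, 9, 1974.
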